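# A Volume Argument for Sparse Recovery by Non-Separable Reweighted ℓ₁ Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wipf and Nagarajan (2010) showed that a non-separable reweighted ℓ₁ algorithm is uniformly superior to standard ℓ₁ minimization. Its iterates never become less sparse, and every sufficiently small support on which ℓ₁ minimization fails carries a positive-measure set of signals that only the reweighted method recovers. Their proof of the second assertion rests on separate theorems about the stationary points of a non-convex penalty and about the convergence of the algorithm. We give a short, self-contained proof that needs neither. The terms of a basic solution span a parallelepiped, and Hadamard's inequality shows that its volume decreases at every iteration until the generating coefficients are found. The argument gives termination in finitely many steps, an explicit set of recoverable signals, and all support sizes below the signal dimension. A variant covers truncated weight updates and arbitrary tie-breaking.**

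***Index Terms*—Compressive sensing, Hadamard's inequality, iterative reweighting, sparse Bayesian learning.**

## I. Introduction

A basic task in compressive sensing is to explain a signal with as few dictionary elements as possible, that is, to solve

$$\min_x \|x\|_0,\quad \text{s.t. } y=\Phi x. \tag{1}$$

Here $\Phi\in\mathbb R^{n\times m}$ has rank $n<m$ and nonzero columns $\phi_i$, and $\|x\|_0$ counts the nonzero entries of $x$. Because (1) is combinatorial, it is often replaced by a sequence of linear programs

$$x^{(k+1)}\in\arg\min_x\sum_i w_i^{(k)}|x_i|,\quad \text{s.t. } y=\Phi x. \tag{2}$$

With $w_i^{(0)}=1$, the first program is standard ℓ₁ minimization. The later weights may be *separable*, with $w_i$ computed from $x_i$ alone as in [2], or *non-separable*.

Wipf and Nagarajan [8] analyzed a non-separable rule derived from sparse Bayesian learning (SBL) [6]. Their main theorem [8, Theorem 2] assumes that $\mathrm{spark}(\Phi)=n+1$, meaning that any $n$ columns are linearly independent. It states that if standard ℓ₁ minimization misses a vector on a support $\mathcal S$ with $|\mathcal S|<(n+1)/2$, then $\mathcal S$ generates a positive-measure set of signals on which reweighting always succeeds and standard ℓ₁ minimization always fails.

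We prove this theorem directly from the update rule, using the Cauchy–Schwarz, Hadamard, and arithmetic–geometric mean (AM–GM) inequalities. Section II describes the algorithm and evaluates its weights. Section III states the results, explains the argument, and compares it with earlier work. Section IV treats other implementations, and Section V concludes. The proofs are in the Appendix.

## II. Non-Separable Reweighting Without Noise

### A. ℓ₁ Reweighting Method of Wipf and Nagarajan

The initial weights $w^{(0)}$ are positive and finite. After solving (2), fix $x=x^{(k+1)}$, start from $w=w^{(k)}$, and repeat

$$w_i\leftarrow\lim_{\alpha\to0^+}\left[\phi_i^T\big(\alpha I+\Sigma(x,w)\big)^{-1}\phi_i\right]^{1/2},\qquad \Sigma(x,w)\triangleq\sum_j\frac{|x_j|}{w_j}\phi_j\phi_j^T \tag{3}$$

until convergence. The result is $w^{(k+1)}$. Equations (2) and (3) are [8, eqs. (4) and (32)] in the regime $\lambda,\alpha\to0$ assumed by the theorems there. If $\phi_i$ lies in the range of $\Sigma$, the limit in (3) is obtained by using the pseudo-inverse $\Sigma^\dagger$. Otherwise it is infinite, which forces $x_i=0$ in the next program.

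A *basic feasible solution* (BFS) is a solution of $y=\Phi x$ whose active columns are linearly independent. It is *degenerate* if it has fewer than $n$ nonzeros. If the active columns of a minimizer of (2) are dependent, then the cost is affine, hence constant, along a null vector supported on them until some coefficient vanishes. The sparsest minimizers and the extreme points of the set of minimizers are therefore BFS.

As in [8, Appendix], we take the solver to return a BFS. Section IV removes both this convention and the requirement that (3) be run to convergence.

### B. Weights at a Basic Feasible Solution

Let $x$ be a BFS with support $\mathcal B$, and collect its terms in the matrix

$$V_x\triangleq[\,x_j\phi_j\,]_{j\in\mathcal B}.$$

The columns of $V_x$ sum to $y$. Put $u_j=w_j|x_j|$ for $j\in\mathcal B$ and $U=\mathrm{diag}[u]$, so that $\Sigma=V_xU^{-1}V_x^T$. One pass of (3) gives the weight $\|U^{1/2}V_x^\dagger\phi_i\|_2$ to each $\phi_i$ in the range of $V_x$. Since $V_x^\dagger(x_j\phi_j)$ is the $j$th coordinate vector, the pass replaces $u_j$ by $\sqrt{u_j}$. Hence $U\to I$, and the converged weights are

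$$w_i=\begin{cases}\|V_x^\dagger\phi_i\|_2,&\phi_i\in\mathrm{range}(V_x),\\ \infty,&\text{otherwise.}\end{cases} \tag{4}$$

An equivalent closed form appears in Wipf and Wu [12].

## III. Recovery by Volume Reduction

### A. Uniform Superiority Over ℓ₁ Minimization

We say that standard ℓ₁ minimization *fails* for $x^*$ if some $z\neq x^*$ satisfies $\Phi z=\Phi x^*$ and $\|z\|_1\le\|x^*\|_1$. The results also hold if failure is defined with strict inequality. The first statement below is the easy half of uniform superiority [8, Theorem 1]. We include it for completeness, with essentially its original proof.

*Theorem 1:* The iterates satisfy $\|x^{(k+1)}\|_0\le\|x^{(k)}\|_0$ for all $k\ge1$.

*Theorem 2:* Let $\mathrm{spark}(\Phi)=n+1$, let $\kappa$ be the ratio of the largest to the smallest absolute $n\times n$ minor of $\Phi$, and put $\nu=1/(5n\kappa)$. Let $x'$ have support $\mathcal S$ of size $1\le s<n$. Suppose that when its nonzero magnitudes are sorted in decreasing order, each is at most $\nu$ times the preceding one.

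1. For $y=\Phi x'$ and any initial weights, $x^{(k)}=x'$ for all $k>\binom mn$.
2. Suppose that standard ℓ₁ minimization fails for a vector $x^*$ that vanishes off $\mathcal S$, and that $x'$ has the sign of $x^*$ wherever $x^*$ is nonzero. Then it also fails for $x'$.

For each sign pattern, the vectors $x'$ allowed here contain a nonempty open subset of $\mathbb R^{\mathcal S}$. The columns indexed by $\mathcal S$ are independent, so the signals $\Phi x'$ have positive measure in their span. Thus Theorem 2 contains [8, Theorem 2], with the hypothesis $s<(n+1)/2$ relaxed to $s<n$.

The idea of the proof is as follows. At a non-degenerate BFS $x$, apply $V_x^{-1}$ to the signal space. The $n$ terms of $x$ become the edges of a unit cube, and $y$ becomes its diagonal. By (4), the next program looks for the representation of this diagonal whose terms have the least total Euclidean length.

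Because the magnitudes in $x'$ are well separated, a single term of $x'$ dominates each coordinate of the diagonal. The squared lengths of its $s$ terms therefore sum to about $n$, and their total length is at most about $\sqrt{sn}<n$. The terms of the next iterate have no greater total length, so they span a smaller volume than the cube. This cannot continue indefinitely, since there are only finitely many BFS.

### B. Relation to Earlier Work

The proof in [8] works through the SBL penalty

$$g_{\rm SBL}(x)=\min_{\gamma\ge0}\ \sum_i x_i^2/\gamma_i+\log\det\big(\alpha I+\Phi\,\mathrm{diag}[\gamma]\,\Phi^T\big).$$

It has three main components. Conjugate duality shows that the algorithm descends on this penalty. The analysis of [7], based on Zangwill's Global Convergence Theorem [13], gives convergence to a stationary point. A unimodality theorem for highly scaled coefficients, published in [11] and going back to Wipf and Rao [10], then identifies that point. We know of no earlier proof that avoids this route. Our proof replaces all three components with the two estimates (6) and (7) in the Appendix.

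Several ingredients are inherited. The use of rapidly decaying coefficients comes from [10]. The closest antecedent of (6) is the test in [9], which excludes a BFS as a local minimum by expanding an unused column in the active ones. We instead bound the cost of the whole vector $x'$, which controls the next iterate directly. Our measure of progress is related to the original one, since $g_{\rm SBL}(x)=n+2\log|\det V_x|$ at a non-degenerate BFS when $\alpha=0$, although the proof does not use this identity.

Part 2 is the known fact that ℓ₁ recovery depends only on support and signs [5]; we include its short proof. The extension to all $s<n$ was anticipated in [8, Appendix].

## IV. Extensions

The following variants are not needed for Theorem 2.

*Truncated Updates and Arbitrary Solvers:* In practice (3) may be stopped early, and the algorithm of [7] makes only one pass. A solver may also return a non-basic point when (2) has several minimizers. Neither change prevents exact recovery.

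*Theorem 3:* Let $\Phi$ and $x'$ be as in Theorem 2, and let $y=\Phi x'$. Allow any minimizer in (2). Let each weight update make any positive number of passes of (3), or run to convergence. Then $x^{(k)}=x'$ for all sufficiently large $k$.

*Non-Negative Sparse Coding:* Suppose that $x^*,x'\ge0$ and that the constraint $x\ge0$ is added to every program. The proof of Theorem 2 applies unchanged, because $x'$ remains feasible and the competitor constructed for part 2 is non-negative.

## V. Conclusion

For well-separated coefficients, non-separable reweighting makes the generating vector cheaper than the current non-degenerate BFS, and any cheaper BFS spans a smaller volume. These two facts give the recovery theorem of [8] together with finite termination. The constant $\nu$ and the bound $\binom mn$ are worst-case quantities, and we do not claim that they describe typical performance.

## Appendix

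*Proof of Theorem 1:* By (4), the active columns of $x^{(k+1)}$ lie in the span of the active columns of $x^{(k)}$. They are independent, so there are at most $\|x^{(k)}\|_0$ of them. ■

*Proof of Theorem 2:* For a set $\mathcal T$ of $n-1$ column indices, define the linear functional $d_{\mathcal T}(v)\triangleq\det[\Phi_{\mathcal T},v]$. By the spark assumption, $d_{\mathcal T}(\phi_i)=0$ exactly when $i\in\mathcal T$.

*Step 1: One term dominates.* We claim that

$$s\sum_{i\in\mathcal S}d_{\mathcal T}(x_i'\phi_i)^2<n\,d_{\mathcal T}(y)^2\qquad\text{whenever }\mathcal S\not\subseteq\mathcal T. \tag{5}$$

The numbers $d_{\mathcal T}(x_i'\phi_i)$ sum to $d_{\mathcal T}(y)$. Let $a\ne0$ be the one belonging to the largest $|x_i'|$ with $i\notin\mathcal T$. The others have total magnitude at most $\kappa(\nu+\nu^2+\cdots)|a|\le\delta|a|$, where $\delta=1/(4n)$. So the left side of (5) is at most $(n-1)(1+\delta^2)a^2<(n-\frac12)a^2$, while the right side is at least $n(1-\delta)^2a^2>(n-\frac12)a^2$.

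It follows that *$x'$ is the only feasible vector with fewer than $n$ nonzeros.* Indeed, any such vector is supported in some $\mathcal T$, and then $d_{\mathcal T}(y)=0$. By (5), $\mathcal S\subseteq\mathcal T$. The columns in $\mathcal T$ are independent, so the vector equals $x'$.

*Step 2: The generating vector costs less than $n$.* Let the current iterate $x$ be non-degenerate, with support $\mathcal B$, and write $V=V_x$. By (4), the new weights are $w_i=\|V^{-1}\phi_i\|_2$.

Row $j$ of $V^{-1}$ annihilates the columns in $\mathcal T=\mathcal B\setminus\{j\}$ and takes the value 1 at $y$. Hence it equals $d_{\mathcal T}(\cdot)/d_{\mathcal T}(y)$, and $\mathcal S\not\subseteq\mathcal T$. Inequality (5) now reads $\sum_{i\in\mathcal S}(V^{-1}x_i'\phi_i)_j^2<n/s$. Applying Cauchy–Schwarz and summing over the $n$ rows gives

$$\Big(\sum_{i\in\mathcal S}w_i|x_i'|\Big)^2\le s\sum_{i\in\mathcal S}\|V^{-1}x_i'\phi_i\|_2^2<n^2. \tag{6}$$

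*Step 3: The volume decreases.* Since $x'$ is feasible, (6) shows that the next iterate $z$ has $\sum_iw_i|z_i|<n$. If $z$ is non-degenerate, the $n$ columns of $V^{-1}V_z$ have lengths $w_i|z_i|$. Hadamard's inequality bounds the absolute value of a determinant by the product of its column lengths. Together with AM–GM, it yields

$$\frac{|\det V_z|}{|\det V_x|}\le\prod_{i:\,z_i\ne0}w_i|z_i|\le\Big(\frac1n\sum_iw_i|z_i|\Big)^n<1. \tag{7}$$

Thus no iterate repeats as long as the iterates are non-degenerate. There are at most $\binom mn$ non-degenerate BFS, so one of the first $\binom mn+1$ iterates is degenerate. By Step 1 it equals $x'$. Any $s+1\le n$ columns are independent, so (4) then makes every weight off $\mathcal S$ infinite, and all later iterates equal $x'$. This proves part 1.

*Step 4: Standard ℓ₁ minimization fails.* Let $z\neq x^*$ witness the failure for $x^*$. Choose $t>0$ with $t|x_i^*|\le|x_i'|$ for all $i$, and put $z'=(x'-tx^*)+tz$. Then $z'\neq x'$ and $\Phi z'=\Phi x'$. Moreover,

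$$\|z'\|_1\le\|x'-tx^*\|_1+t\|z\|_1\le\|x'-tx^*\|_1+t\|x^*\|_1=\|x'\|_1,$$

where the equality uses the agreement of signs. The second inequality is strict if $\|z\|_1<\|x^*\|_1$. This proves part 2. ■

*Proof of Theorem 3:* Once $x'$ is reached, a single pass makes all weights off $\mathcal S$ infinite, and the iterates stay at $x'$. Suppose for contradiction that it is never reached. By Step 1 above, every iterate $x$ then has at least $n$ nonzeros. Consequently $\Sigma=\Sigma(x,w)$ is positive definite for every positive finite $w$.

Write $w^+$ for the result of one pass of (3). If $w\le t\tilde w$ entrywise, then $\Sigma(x,w)\succeq t^{-1}\Sigma(x,\tilde w)$, so $w^+\le\sqrt t\,\tilde w^+$. A pass is therefore a contraction in the complete metric $\max_i|\log w_i-\log\tilde w_i|$, and repeated passes converge to a positive finite fixed point. This is the argument of Cohen and Peng [3, Lemma 3.2] for Lewis weights [4].

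In place of the volume we track

$$H(x,w)\triangleq c(x,w)^n\det\Sigma(x,w),\qquad c(x,w)\triangleq\sum_iw_i|x_i|.$$

For any $z$, (3) gives $\mathrm{trace}[\Sigma^{-1}\Sigma(z,w^+)]=c(z,w^+)$. Applying AM–GM to the eigenvalues gives $\det\Sigma(z,w^+)\le[c(z,w^+)/n]^n\det\Sigma$, and hence

$$H(z,w^+)\le\left[\frac{c(z,w^+)^2}{n\,c(x,w)}\right]^nH(x,w). \tag{8}$$

We use (8) twice. First take $z=x$. By Cauchy–Schwarz,

$$c(x,w^+)^2\le c(x,w)\sum_i\frac{|x_i|}{w_i}\phi_i^T\Sigma^{-1}\phi_i=n\,c(x,w).$$

Thus a pass does not increase $H$. By continuity, neither does passing to the limit.

Next let $z$ be any minimizer of (2) for the weights $w^+$. As in the analysis of weighted least squares [1], the Cauchy–Binet formula gives

$$v^T\Sigma^{-1}v=\frac{\det(\Sigma+vv^T)-\det\Sigma}{\det\Sigma}=\sum_{|\mathcal T|=n-1}\beta_{\mathcal T}\,d_{\mathcal T}(v)^2,\qquad \beta_{\mathcal T}\triangleq\frac{\prod_{j\in\mathcal T}|x_j|/w_j}{\det\Sigma}\ge0.$$

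The finitely many inequalities (5) remain valid with $n$ replaced by $\rho n$, for some fixed $\rho\in(0,1)$. Both sides vanish when $\mathcal S\subseteq\mathcal T$. Summing with coefficients $\beta_{\mathcal T}$, we obtain

$$c(z,w^+)^2\le c(x',w^+)^2\le s\sum_{i\in\mathcal S}(w_i^+x_i')^2\le\rho n\,y^T\Sigma^{-1}y\le\rho n\,c(x,w).$$

For the last inequality, put $p=\Sigma^{-1}y$. Cauchy–Schwarz gives $(p^Ty)^2=(\sum_ix_i\,p^T\phi_i)^2\le c(x,w)\,p^T\Sigma p$, and $p^T\Sigma p=p^Ty$. Now (8) yields $H(z,w^+)\le\rho^nH(x,w)$.

Apply this bound with $w$ equal to the weights entering the last pass of each update, or to the fixed point if the update runs to convergence. By induction, every minimizer $z$ for the weights $w^{(k)}$, $k\ge1$, satisfies

$$H(z,w^{(k)})\le\rho^{nk}H(x^{(1)},w^{(0)}). \tag{9}$$

These minimizers form a compact convex set containing $x^{(k+1)}\neq x'$. The set therefore has an extreme point $z\ne x'$, which is a non-degenerate BFS by Section II-A and Step 1. With $u_j=w_j^{(k)}|z_j|$ on its support,

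$$H(z,w^{(k)})=\frac{(\sum_ju_j)^n}{\prod_ju_j}\,(\det V_z)^2\ge(\det V_z)^2.$$

There are finitely many non-degenerate BFS, so the right side is bounded below by a positive constant. This contradicts (9) for large $k$. ■
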